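# Search and Recruitment Delays in Sequential Detection of a Correlation Change among Many Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**—Quickest detection of a change from independence to positive correlation among $p$ Gaussian sources is studied when $m$ sources are observed at a time and $p$ may grow with the mean time to false alarm, $\gamma$. After the change, a group of $s$ sources, of unknown size and location, has a known common correlation. For $m=2$, any pattern of correlated pairs is allowed. The minimax Lorden delay over randomized policies is determined to first order, with exact constants, in two regimes. If $m$ is fixed and $p\le\gamma^{1/3}$, it is the classical term of order $\log\gamma$ plus a search term inversely proportional to $\binom m2$ and to the fraction of correlated pairs. If $m\to\infty$, $m=o(s)$, and the time to find the first few correlated sources is negligible, it solves an explicit equation and has order $\sqrt{p\log\gamma/(ms)}+(\log\gamma)/m$. In each regime the optimum is attained by a policy that does not use $s$.

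## I. INTRODUCTION

A monitoring system that can read only a few of its sources at a time must decide where to look as well as when to raise an alarm. For independent sources, one of which changes, a cyclic CUSUM rule was analyzed in [3]. For controlled sensing with finitely many actions and post-change laws, first-order optimality under Lorden's criterion [4] was established in [5]. More recent procedures of bandit type appear in [6], [7].

Changes in correlation were treated by Chaudhuri, Fellouris and Tajer [1]. With two sources sampled at a time, they identify the optimal first-order delay for any number of correlated sources. They consider larger sampling budgets in [2]. The optimality results in [1], [2], [5] keep the number of sources fixed, so their lower bounds do not register the time spent locating the affected sources.

In this paper the number of sources may grow with $\gamma$, and the post-change correlation $\rho$ is known. The correlated sources form one group of unknown size $s$, except that every pattern of [1] is allowed when $m=2$. Let $\mathcal I_j$ be the information number of $j$ correlated sources, and $\theta(\cdot)$ the product of two ladder probabilities, both defined in Section III. For fixed $m$ and $p\le\gamma^{1/3}$, we show that the minimax delay is asymptotic to

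$$\frac{\log\gamma}{\mathcal I_{m\wedge s}}+\frac{1}{\theta(\rho)\binom m2\,\varepsilon},\tag{1}$$

where $\varepsilon$ is the fraction of correlated pairs. For $m=2$ and $\varepsilon\le1/2$, the second term is smaller than the dimension-dependent term in [1, Theorem 5.1] by a factor of the order of the number of correlated pairs. For $m\ge3$, we attain (1) by packing cliques into a random graph of unfinished tests, so that almost every observed pair does useful work.

A different mechanism appears when $m\to\infty$, $m=o(s)$, and the initial search is negligible in the sense of (8) below. Correlated sources are then recruited gradually, and evidence accumulates at an increasing rate. We show that the minimax delay is asymptotic to the solution $t^*$ of

$$\frac m2\log\frac1{1-\rho}\int_0^{t^*}\left(1-e^{-\theta(\sqrt\rho)\,sy/p}\right)dy=\log\gamma.\tag{2}$$

The constant involves $\sqrt\rho$ because new sources can be tested against the common factor of those already found.

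Several ingredients come from earlier work. The rule of abandoning a stream when its likelihood ratio falls to one is used in [1], [3], and its optimality for search is known from [8]. Our lower bounds use the weights of Moustakides [9], the change of measure of Lai [10], and conditioning on a common factor as in [11]. An additive waiting cost under Lorden's criterion was obtained for one stream with a label budget in [12]. Adaptive sensing of a correlated group, without a change-point, was studied in [13]. To our knowledge, the matching bounds (1) and (2) are new.

## II. PROBLEM FORMULATION

Let $\mathbf X(t)=(X^1(t),\dots,X^p(t))$, $t\in\mathbb N$, be independent centered Gaussian vectors, with covariance $I_p$ for $t\le\nu$ and $\Sigma$ for $t>\nu$. The matrix $\Sigma$ is positive definite, has unit diagonal, and has off-diagonal entries in $\{0,\rho\}$, where $\rho\in(0,1)$ is known. Its set of correlated pairs, $\mathcal A(\Sigma)$, is nonempty. A source that belongs to a correlated pair is called a *member*. We write $V$ for the set of members and set

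$$s:=|V|,\qquad \pi:=\frac sp,\qquad \varepsilon:=\frac{|\mathcal A(\Sigma)|}{\binom p2}.$$

At each time we observe $m$ sources, where $2\le m\le p$. **When $m\ge3$, we assume throughout that all pairs in $V$ are correlated.** In that case

$$\frac{s-2}{p-2}\le\sqrt\varepsilon\le\pi.\tag{3}$$

Let $\mathcal F_t$ be generated by the observations up to time $t$ and by independent uniform variables $U_0,\dots,U_t$ used for randomization. A policy $(S,T)$ consists of $\mathcal F_{t-1}$-measurable $m$-sets $S_t$ and a stopping time $T$. We write $\mathbb P_\nu^\Sigma$ and $\mathbb P_\infty$ for the laws with and without a change, and $\Delta(\gamma)$ for the class of policies with $\mathbb E_\infty[T]\ge\gamma$. Lorden's delay is

$$D^\Sigma(S,T):=\sup_{\nu\ge0}\operatorname{ess\,sup}\mathbb E_\nu^\Sigma[(T-\nu)^+\mid\mathcal F_\nu].$$

Our benchmark is the best delay for a designer who knows $\Sigma$ up to the labels of the sources:

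$$D^*:=\inf_{(S,T)\in\Delta(\gamma)}\ \max_{\Sigma'}D^{\Sigma'}(S,T),$$

where $\Sigma'$ ranges over the relabelings of $\Sigma$. The proposed policies use only $p,m,\rho,\gamma$.

All limits are taken as $\gamma\to\infty$ with $\rho$ fixed. Subject to the stated conditions, $p$, $m$ and $\Sigma$ may depend on $\gamma$ arbitrarily. Positive constants $c,C$ do not depend on $\gamma$, $p$ or $\Sigma$, and depend on $m$ only when $m$ is fixed.

## III. NOTATIONS AND STATISTICS

Assume $\gamma>e$ and set

$$b:=\log\gamma,\qquad M:=\binom m2,\qquad L:=\lceil\log(mb)\rceil.$$

Let $\mathsf P_r$ be the law of i.i.d. pairs of standard Gaussians with correlation $r$. For $r\in(0,1)$, let $\lambda_r$ be the log-likelihood ratio of one pair under $\mathsf P_r$ versus $\mathsf P_0$. Under $\mathsf P_r$ it has mean $-\frac12\log(1-r^2)$ and variance $r^2$. Let $\Lambda_n$ be the likelihood ratio of $n$ pairs, and define

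$$\delta:=\inf\{n\ge1:\Lambda_n\le1\},\qquad p_-:=\mathsf P_r(\delta=\infty),\qquad p_+:=\frac1{\mathsf E_0[\delta]},\qquad\theta(r):=p_+p_-.$$

For $r=\rho$, these are the constants $p_\pm$ of [1]. We call $\delta$ the *$r$-test*, and say that it is *alive* after $n$ observations if $\delta>n$. Uniformly in $r\in[\rho,\sqrt\rho]$,

$$\mathsf P_0(\delta>n)\le\mathsf E_0[1\wedge\Lambda_n]\le\big(\mathsf E_0\sqrt{\Lambda_1}\big)^n\le e^{-cn}.\tag{4}$$

Spitzer's formula [14, Ch. VIII] gives $\theta(r)=\exp\{-\sum_{n\ge1}n^{-1}\mathsf E_0[1\wedge\Lambda_n]\}$. Hence $\theta$ is positive and continuous on this interval.

The next lemma expresses the optimality of the $r$-test for search (cf. [8]) in the form we need.

*Lemma 3.1:* For each $r\in(0,1)$ there are $c_r>0$ and a function $v$ with $0\le v(x)\le x$ and $v(x)=x$ on $(0,1]$, such that for all $x>0$

$$\mathsf E_0[v(x\Lambda_1)]\ge v(x)-\theta(r),\qquad |v(x)-c_r\log^+x|\le C.\tag{5}$$

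*Proof:* Let $\theta'\in(0,1]$ be the supremum of $(1-\mathsf E_0\Lambda_\tau)/\mathsf E_0\tau$ over integrable stopping times $\tau\ge1$, and set

$$v(x):=\inf_{\tau\ge0}\mathsf E_0[x\Lambda_\tau+\theta'\tau].$$

Then $v$ is concave, $0\le v(x)\le x$, and $v(x)=x$ exactly when $x\le1$. The cost is nonnegative and tends to infinity with time. Optimal stopping theory [15, Chs. 4–5] therefore gives

$$v(x)=\min\{x,\ \theta'+\mathsf E_0v(x\Lambda_1)\},$$

and shows that stopping at $\tau_x:=\inf\{n\ge0:x\Lambda_n\le1\}$ is optimal. For $x>1$ the minimum is attained by the second term. Letting $x\downarrow1$ yields

$$1=\theta'+\mathsf E_0v(\Lambda_1)=\mathsf E_0[\Lambda_\delta+\theta'\delta]=1-p_-+\theta'/p_+.$$

Thus $\theta'=\theta(r)$, which proves the first inequality. For the second, note that $x\Lambda_{\tau_x}\in(0,1]$. By Wald's identity and the boundedness of the mean overshoot [16], $\mathsf E_0\tau_x=(\log^+x)/|\mathsf E_0\lambda_r|+O(1)$. ∎

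For a set $H$ of $j\ge2$ sources, let $\lambda(t;H)$ be the log-likelihood ratio of their observations at time $t$, under common correlation $\rho$ versus independence. Set $\lambda(t;\emptyset):=0$. Diagonalizing the covariance matrix shows that, under common correlation $\rho$,

$$\lambda(t;H)\overset d=\mathcal I_j+\frac\rho2\left[(j-1)\chi_1^2-\chi_{j-1}^2\right],\qquad \mathcal I_j:=-\frac12\log\left[(1-\rho)^{j-1}(1+(j-1)\rho)\right].\tag{6}$$

The numbers $\mathcal I_j$ are positive and increasing, and $\mathcal I_j/j\to\kappa:=-\frac12\log(1-\rho)$.

Finally, define

$$\mu:=\theta(\sqrt\rho)\,\pi,\qquad\Psi(t):=m\int_0^t(1-e^{-\mu y})\,dy,$$

so that (2) reads $\kappa\Psi(t^*)=b$. The function $\Psi$ is convex, $\Psi(0)=0$, and

$$mt-m/\mu\le\Psi(t)\le mt,\qquad b\asymp mt^*\min\{1,\pi t^*\}.\tag{7}$$

The *growing-budget regime* is defined by

$$m\to\infty,\qquad \frac ms\to0,\qquad\left(1+\frac{p^2}{m^2s^2}\right)L^3=o(t^*).\tag{8}$$

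It implies $t^*\to\infty$ and $m\pi t^*\to\infty$, and hence $t^*=o(b)$.

## IV. UNIVERSAL ASYMPTOTIC LOWER BOUNDS

We begin with a fixed budget. The proof averages over change-points with the weights of [9].

*Theorem 4.1:* If $m$ is fixed and $p\le\gamma^{1/3}$, then

$$D^*\ge(1-o(1))\left(\frac{\log\gamma}{\mathcal I_{m\wedge s}}+\frac1{\theta(\rho)M\varepsilon}\right).$$

*Proof:* Write $\theta=\theta(\rho)$ and $\mathcal I=\mathcal I_{m\wedge s}$, and fix $(S,T)\in\Delta(\gamma)$. Truncating $T$ does not increase the delay, so we may assume that $T$ is bounded and $G:=\mathbb E_\infty T\ge\gamma/2$.

For a given relabeling of $\Sigma$, let $D$ be the delay and $R_t$ the likelihood ratio of the observation at time $t$. Define

$$W_0=\omega_0=1,\qquad W_t=\max\{W_{t-1}R_t,1\},\qquad\omega_t=(1-W_{t-1}R_t)^+.$$

Then $W_t=\sum_{\nu\le t}\omega_\nu R_{\nu+1}\cdots R_t$, and

$$\Omega:=\mathbb E_\infty W_T=\mathbb E_\infty\sum_{\nu=0}^T\omega_\nu\le G+1.$$

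A change of measure gives

$$\mathbb E_\infty\sum_{t=0}^{T-1}W_t=\sum_{\nu\ge0}\mathbb E_\nu\left[\omega_\nu(T-\nu)^+\right]\le D\,\Omega.\tag{9}$$

In particular, $D\ge x:=G/\Omega$.

We first bound $x$ from below. Let $N_1$ be the $\mathbb P_\infty$-expected number of times $t\le T$ at which $S_t$ contains exactly one correlated pair. Let $N_2$ be the corresponding number for more than one. Take $v$ from Lemma 3.1 with $r=\rho$. Since $v(W_{t-1}R_t)=v(W_t)-\omega_t$, at times of the first kind

$$\mathbb E_\infty[\omega_t\mid\mathcal F_{t-1}]\le\theta+\mathbb E_\infty[v(W_t)-v(W_{t-1})\mid\mathcal F_{t-1}].$$

At times of the second kind this holds with a constant $C_1\ge1$ in place of $\theta$. This follows from the second part of (5), because the conditional mean of $\log R_t$ is bounded for fixed $m$. At all other times $R_t=1$. Summing, and applying Jensen's inequality to $\log W_T$, we obtain

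$$\Omega\le\theta N_1+C_1N_2+C\log(G+1).$$

Under a uniformly random relabeling, a fixed $m$-set contains on average $M\varepsilon$ correlated pairs. It contains more than one with probability at most $C\varepsilon^{3/2}$, by (3), and never when $m=2$. Since $\mathbb P_\infty$ does not depend on the relabeling, we can fix one for which

$$\theta N_1+C_1N_2\le G\,(\theta M\varepsilon+C\varepsilon^{3/2}).\tag{10}$$

Because $\varepsilon\ge\gamma^{-2/3}$, it follows that

$$1/x\le\theta M\varepsilon\,(1+C\sqrt\varepsilon+o(1)).\tag{11}$$

Next let $\phi(y):=y\log y-y+1$, which is convex and satisfies $\phi(y\vee1)\le\phi(y)$. We have

$$\mathbb E_\infty[\phi(W_t)\mid\mathcal F_{t-1}]\le\phi(W_{t-1})+\mathcal I\,W_{t-1}\mathbb 1\{S_t\text{ contains a correlated pair}\}.$$

Therefore

$$\phi(\Omega)\le\mathbb E_\infty\phi(W_T)\le\mathcal I\left(\mathbb E_\infty\sum_{t=0}^{T-1}(W_t-1)+N_1+N_2\right).$$

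By (10), $N_1+N_2\le G\min\{1,C\varepsilon\}$. Combining this with (9) and $\Omega\ge\gamma/(2x)$ gives

$$D\ge(1-C\varepsilon)^+x+\frac{b-\log x-2}{\mathcal I}.\tag{12}$$

Use $D\ge x$ when $x\ge b^2$, and (12) otherwise. If $\varepsilon\le b^{-1/2}$, this yields $D\ge(1-o(1))(x+b/\mathcal I)$, and (11) gives the claim. If $\varepsilon>b^{-1/2}$, it yields $D\ge(1-o(1))b/\mathcal I$, which suffices because $1/\varepsilon=o(b)$. ∎

For a growing budget, the limitation is the speed at which members can be identified.

*Theorem 4.2:* Under (8), $D^*\ge(1-o(1))\,t^*$.

*Proof:* Fix $(S,T)\in\Delta(\gamma)$ and $\eta\in(0,1)$, and let $N:=\lfloor(1-\eta)t^*\rfloor$. As in [10], there is a $\nu$ with $\mathbb P_\infty(T>\nu)>0$ and

$$\mathbb P_\infty(T\le\nu+N\mid T>\nu)\le N/\gamma.$$

Otherwise $\mathbb P_\infty(T>kN)<(1-N/\gamma)^k$ for all $k\ge1$, contradicting $\mathbb E_\infty T\ge\gamma$. We condition on $\{T>\nu\}$, count time from $\nu$, and choose $V$ uniformly among the $s$-sets.

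Represent each member as $\sqrt\rho\,X^0(t)$ plus independent noise of variance $1-\rho$, where $X^0(t)$ is standard Gaussian. Adjoin $X^0(t)$ to the observation at time $t$, taking it independent of the sources under $\mathbb P_\infty$. Given $V$, the log-likelihood ratio and the number of member samples are

$$Z_t:=\sum_{k\le t}\ \sum_{i\in S_k\cap V}\lambda_{\sqrt\rho}(X^0(k),X^i(k)),\qquad Q_t:=\sum_{k\le t}|S_k\cap V|.$$

By a change of measure, the post-change probability of $\{T\le N,\ Z_T\le(1-\eta/2)b\}$ is at most $N\gamma^{-\eta/2}\to0$.

The martingale $Z_t-\kappa Q_t$ has predictable variation at most $\rho N\max_{k\le N}|S_k\cap V|^2$ up to time $N$. The expected number of distinct members sampled by then is at most $m\pi N$. By (7), the variation is thus $O_P(b^2/t^*)$, and the maximal inequality gives $\max_{t\le N}|Z_t-\kappa Q_t|=o_P(b)$.

We claim that, with $\zeta:=\eta/4$,

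$$Q_N\le\frac{\Psi(N)}{1-\zeta}+o_P(b).\tag{13}$$

Convexity gives $\kappa\Psi(N)\le(1-\eta)b$, so (13) implies $\max_{t\le N}Z_t\le(1-3\eta/4)b+o_P(b)$. Then $T>N$ with probability tending to one. Some $V$ consequently has delay at least $(1-o(1))N$, and letting $\eta\to0$ proves the theorem.

To prove (13), pass to a subsequence on which $\mu t^*$ either diverges or is bounded. In the first case, $Q_N\le mN\le\Psi(N)+o(b)$ by (7).

In the second case, $\pi\to0$, $b\asymp m\pi t^{*2}$, and $mN=O(mp/s)=o(p)$. The membership indicators of newly sampled sources are draws without replacement from a two-color urn. The first $mN$ draws are within total variation $4mN/p$ of i.i.d. Bernoulli$(\pi)$ variables [17, Theorem 4]. We may therefore take the indicators to be i.i.d.

Given the observations, including $X^0$, the indicators are then independent. Source $i$ has posterior odds $\pi'\Lambda^i$, where $\pi':=\pi/(1-\pi)$ and $\Lambda^i$ is the likelihood ratio of its pairs $(X^0,X^i)$.

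Let $u(y):=y-v(y)$, with $v$ from Lemma 3.1 for $r=\sqrt\rho$. Choose $B>1$ so that $u(y)\ge(1-\zeta)y$ for $y>B$. Call a source *promoted* once $\Lambda^i$ has exceeded $B$, and reveal its membership at that moment. This does not alter the posterior of the other sources. Let $J_t$ be the number of promoted members, and set

$$\Phi_t:=(1-\zeta)J_t+\pi'\sum_{i\text{ unpromoted}}u(\Lambda^i_t),\qquad\Phi_0=0.$$

If an unpromoted source with likelihood ratio $y$ is sampled, its next pair has density $(1+\pi'y\Lambda_1)/(1+\pi'y)$ relative to $\mathsf P_0$. Its contribution to the drift of $\Phi$ is therefore at most

$$(1-\zeta)\pi'\mathsf E_0[y\Lambda_1;y\Lambda_1>B]+\pi'(1+\pi'B)\mathsf E_0[u(y\Lambda_1);y\Lambda_1\le B]-\pi'u(y).$$

By (5), this is at most $\pi'\theta(\sqrt\rho)+(\pi'B)^2=(1+o(1))\mu$.

In one step, the second term of $\Phi$ changes by at most $\pi'Bm$. The increment of $J$ is bounded by a sum of at most $m$ conditionally independent indicators, each of mean at most $\pi'B$. The increments of $\Phi$ thus have conditional second moment $O(m\pi+(m\pi)^2)$. Since $N\to\infty$ and $m\pi N\to\infty$, Doob's inequality shows that the martingale part of $\Phi$ is $o_P(m\pi N)$, uniformly up to time $N$.

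Let $q_t\le J_{t-1}$ be the number of previously promoted members sampled at time $t$. At most $m-q_t$ unpromoted sources are sampled then. With $\mu':=\mu/(1-\zeta)$, we conclude that for all $t\le N$

$$q_t\le\mu'\sum_{k<t}(m-q_k)+E,\qquad 0\le E=o_P(m\pi N).$$

Since $\mu'<1$ eventually, induction on the partial sums gives

$$\sum_{t\le N}q_t\le m\left(N-\frac{1-(1-\mu')^N}{\mu'}\right)+NE\le\frac{\Psi(N)}{1-\zeta}+o_P(b).$$

The last step uses $(1-\mu')^N\le e^{-\mu'N}$ and the concavity of $1-e^{-y}$. Finally, the expected number of samples from unpromoted members is at most $\pi'BmN=o(b)$. This proves (13). ∎

## V. PROPOSED PROCEDURES

Both procedures maintain a *team* $H$ of sources that are believed to be correlated and are sampled at every step. The team is initially empty, and otherwise has between $2$ and $m$ elements. If $H_t$ is the team in force at time $t$, we use the CUSUM rule [18]

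$$Y_t=\max\{Y_{t-1},0\}+\lambda(t;H_t),\quad Y_0=0,\qquad\tilde T:=\inf\{t\ge1:Y_t\ge\log\gamma\}.$$

Set $\ell:=L^2$, $w:=\lceil L^{3/2}\rceil$ and $a:=\max\{2,\lceil\log m\rceil\}$. A *block* consists of $\ell$ steps. A pair *passes* a block if the average of its products $X^iX^j$ over the block exceeds $\rho/2$. Sampling proceeds in stages of three kinds.

- **Plain block.** Sample the team together with $m-|H|$ uniformly chosen other sources throughout the block. The new team is a largest connected component of the graph of passing pairs. It is empty if no pair passes.

- **Sweep.** Choose $n$ sources uniformly, where $n=2$ if $m=2$ and $n=\min\{p,L\}$ otherwise. Start a $\rho$-test for each pair among them, and perform $\ell$ rounds. In each round, take a largest family of edge-disjoint $m$-cliques in the graph of alive pairs. Sample each clique once and each uncovered alive pair once, ignoring any extra sources used to fill the budget. Every alive test thus receives exactly one observation per round. The new team is one pair that survives all rounds, if there is any.

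- **Recruiting block.** Let $\hat X^0$ be the sum of $a$ team sources divided by $\sqrt{a+a(a-1)\rho}$, and let $\rho_a:=a\rho/\sqrt{a+a(a-1)\rho}$. Each of the $m-|H|$ free slots draws a source $i$ uniformly from those not in the team or in another slot. It runs a fresh $\rho_a$-test on $(\hat X^0,X^i)$, and draws again when the test ends. A source whose test is alive after $w$ observations becomes a *recruit* and keeps its slot for the rest of the block. If all pairs in $H$ pass the block, the recruits join the team. Otherwise the team is emptied.

The fixed-budget rule $\tilde S^F$ uses a sweep when $H$ is empty and a plain block otherwise. The growing-budget rule $\tilde S^G$ uses a plain block when $|H|<a$ and a recruiting block otherwise. In the analysis, sampling continues after the alarm, and conditional statements about a stage refer to the history before its sources are drawn.

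A nonempty team is *pure* if all its pairs are correlated. Fix $\eta\in(0,1/4)$. A post-change block is *regular* if both of the following hold:

- Exactly the correlated pairs pass, among the pairs examined.
- If the team is pure, the sum of $\lambda(t;H)$ over the block is at least $(1-\eta)\ell\,\mathcal I_{|H|}$, and every recruit is a member.

A regular block leaves the team pure or empty, and never removes a source from a pure team.

*Lemma 5.1:* For either sampling rule:

1. $\mathbb E_\infty\tilde T\ge\gamma$.
2. Given the past, a post-change block is irregular with probability $o((mb)^{-k})$ for every fixed $k$.
3. Suppose that, under each $\mathbb P_\nu^\Sigma$, every finite stopping time $\sigma\ge\nu$ admits a stopping time $\sigma'\ge\sigma$ with $\mathbb E[\sigma'-\sigma\mid\mathcal F_\sigma]\le B$ and $\mathbb P(\tilde T>\sigma'\mid\mathcal F_\sigma)\le\beta<1$. Then the delay is at most $B/(1-\beta)$.

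*Proof:* For part 1 we use the usual Shiryaev–Roberts comparison, as in [5, Lemma 1]. Let $R_0=0$ and $R_t=(1+R_{t-1})e^{\lambda(t;H_t)}$. Then $R_t\ge e^{Y_t}$ for $t\ge1$, and $R_t-t$ is a $\mathbb P_\infty$-martingale. Optional stopping and Fatou's lemma give the claim.

For part 2, the products $X^iX^j$ are sub-exponential. By (6), so is $(\lambda(t;H)-\mathcal I_j)/\mathcal I_j$ for a pure team of size $j$, uniformly in $j$. A block contains at most $m\ell$ tests. With a pure team, (4) applies to every test of a non-member. Bernstein's inequality now bounds the probability by $Cm^2\ell e^{-cw}$, and $w/\log(mb)\to\infty$.

For part 3, iterate the hypothesis starting from $\sigma=\nu$, and sum the geometric series. ∎

The next lemma shows that a sweep makes almost full use of the $M$ pairs observed in each step. We use two results about graphs on $n\to\infty$ vertices.

- **Counting** ([19]; see [20, Ch. 3]). Fix $q\in(0,1]$. If every vertex set $U$ spans $q\binom{|U|}2+o(n^2)$ edges, then every fixed graph with $j$ vertices and $k$ edges has $(q^k+o(1))n^j$ labeled copies.
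- **Packing** (Haxell and Rödl [21]). Fix $m$, and give the $m$-cliques nonnegative weights that total at most one on each edge. Then there is an edge-disjoint family of $m$-cliques whose size is at least the total weight minus $o(n^2)$.

*Lemma 5.2:* Fix $m\ge3$. As $n\to\infty$, a sweep on $n$ independent sources has expected duration at most $(1+o(1))\binom n2/(Mp_+)$, with $p_+$ evaluated at $\rho$.

*Proof:* Let $\mathcal G_i$ be the graph of alive pairs at the start of round $i$. Each pair receives i.i.d. observations, so it belongs to $\mathcal G_i$ with probability $q_i:=\mathsf P_0(\delta\ge i)>0$. Note that $\sum_iq_i=1/p_+$.

Fix $i$ and a vertex set $U$, and consider the Doob martingale of the number of edges of $\mathcal G_i$ in $U$. It is a sum of conditional survival probabilities, each depending only on the observations assigned to one pair. There are at most $in^2$ sampling steps, and each changes this sum by at most $M$. By Azuma's inequality, a deviation exceeding $n^{7/4}$ has probability at most $2\exp\{-n^{3/2}/(2iM^2)\}$. A union bound over the $2^n$ sets shows that the counting hypothesis holds with probability tending to one.

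Work on this event. Let $d(e)$ be the number of $m$-cliques through an edge $e$, and set $d:=q_i^{M-1}n^{m-2}/(m-2)!$. Counting edges, $m$-cliques, and pairs of $m$-cliques that share an edge gives

$$\sum_{e\in\mathcal G_i}(d(e)-d)^2=o(n^2d^2).$$

Hence, for fixed $\zeta>0$, only $o(n^2d)$ cliques contain an edge with $d(e)>(1+\zeta)d$. Give every other clique weight $1/((1+\zeta)d)$. These weights are admissible, and their total is $(1-o(1))q_i\binom n2/((1+\zeta)M)$.

Since $\zeta$ is arbitrary, the packing theorem shows that a largest family covers all but $o(n^2)$ edges. A round never takes more than $n^2$ steps, so round $i$ has expected duration $q_i\binom n2/M+o(n^2)$. The rounds after the $k$th take at most $\binom n2\sum_{i>k}q_i$ steps in expectation. Let $n\to\infty$ and then $k\to\infty$. ∎

*Theorem 5.3:* If $m$ is fixed, then $(\tilde S^F,\tilde T)\in\Delta(\gamma)$ and, with no restriction on $p$,

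$$D^\Sigma(\tilde S^F,\tilde T)\le(1+o(1))\left(\frac{\log\gamma}{\mathcal I_{m\wedge s}}+\frac1{\theta(\rho)M\varepsilon}\right).$$

*Proof:* Fix a stopping time $\sigma\ge\nu$. The stage containing time $\sigma+1$ ends within $L^4$ steps. Let $\sigma_1$ be the start of the first later block with a pure team. We first show that

$$\mathbb E[\sigma_1-\sigma\mid\mathcal F_\sigma]\le\frac{1+o(1)}{\theta(\rho)M\varepsilon}+o(b).\tag{14}$$

By Lemma 5.1, an impure team becomes pure or empty within $2\ell$ steps on average. Whatever sources a sweep chooses, (4) bounds the probability that an uncorrelated pair survives by $n^2e^{-c\ell}$. Impure teams therefore add $o(1)$ to the expected cost of each sweep.

Let $\alpha\ge\varepsilon$ be the probability that the chosen sources include a correlated pair. Such a pair survives with probability at least $p_-$. A sweep thus produces a pure team with probability at least $\alpha(p_--o(1))$. If $\varepsilon>b^{-1/2}$, Wald's identity bounds the left side of (14) by $O(L^4\sqrt b)=o(b)$.

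Suppose $\varepsilon\le b^{-1/2}$. For $m\ge3$ we then have $n=L\to\infty$. Considering the event that exactly two members are chosen, (3) gives

$$\alpha\ge\binom n2\varepsilon(1-n\sqrt\varepsilon)=(1-o(1))\binom n2\varepsilon.$$

By Lemma 5.2, the expected cost of a sweep is at most

$$(1+o(1))\frac{\binom n2}{Mp_+}+\alpha L^4.$$

For $m=n=2$, both estimates are immediate. Dividing the cost by the success probability proves (14).

We next show that, with conditional probability $1-o(1)$, the alarm occurs by

$$\sigma':=\sigma_1+\left\lceil(1+3\eta)\,b/\mathcal I_{m\wedge s}+\eta/\varepsilon\right\rceil.$$

With probability $1-o(1)$, all blocks in the $Cb$ steps after $\sigma_1$ are regular. Moreover, $Y_t$ is at least the sum of the terms $\lambda(\cdot\,;H)$ since $\sigma_1$. The alarm therefore occurs within $2b/\mathcal I_2+\ell$ steps, which suffices if $\varepsilon\le b^{-3/2}$.

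Suppose $\varepsilon>b^{-3/2}$. If $m=2$, the team already has size $m\wedge s$. If $m\ge3$, then $\pi\ge b^{-3/4}$ by (3). While $|H|<m\wedge s$, each block draws a new member with probability at least $(s-|H|)/p\ge\pi/m$. The team thus reaches size $m\wedge s$ within $O_P(\ell b^{3/4})=o_P(b)$ steps. At most $b/((1-\eta)\mathcal I_{m\wedge s})+\ell$ further steps are then needed.

All estimates are uniform in the history. Apply Lemma 5.1 and let $\eta\to0$. ∎

*Theorem 5.4:* Under (8), $(\tilde S^G,\tilde T)\in\Delta(\gamma)$ and

$$D^\Sigma(\tilde S^G,\tilde T)\le(1+o(1))\,t^*.$$

*Proof:* By Lemma 5.1, it suffices to show that, after any history, the alarm occurs within $(1+6\eta)t^*$ post-change steps with probability $1-o(1)$, uniformly. Since $t^*=o(b)$, all complete blocks in this period are regular with probability $1-o(1)$. We stop the processes below after the first irregular block.

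After the first complete block, the team is pure or empty. If it is empty, a plain block draws at least two members with probability at least $c\min\{1,(m\pi)^2\}$. If it is pure and smaller than $a$, a plain block draws a new member with probability at least $c\min\{1,m\pi\}$. The expected time to reach size $a$ is therefore at most $Ca\ell(1+(m\pi)^{-2})$, which is $o(t^*)$ by (8).

From then on, $\hat X^0$ is standard Gaussian and independent of the non-members. Its correlation with each member outside the team is $\rho_a$, and $\rho_a\to\sqrt\rho$. Each draw is a member with conditional probability between $(s-m)/p$ and $s/(p-m)$, that is, $(1+o(1))\pi$.

Consider one free slot in one block. Let $q$ be the conditional probability that it obtains a recruit. Let $z$ be the expected number of tests it starts during the first $\ell-w$ steps. With $p_\pm$ evaluated at $\rho_a$, each such test yields a recruit with probability at least $(1-o(1))\pi p_-$, and has mean length at most $1/p_++2\pi w$. If there is no recruit, these tests fill the first $\ell-w$ steps. Hence

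$$q\ge(1-o(1))\pi p_-z,\qquad z\,(1/p_++2\pi w)\ge(1-q)(\ell-w).$$

By the continuity of $\theta$,

$$\frac q{1-q}\ge(1-o(1))\frac{\mu\ell}{1+2\pi w}.\tag{15}$$

We again pass to subsequences. Suppose first that $\mu t^*\to\infty$. Then (15) gives $q\ge c\min\{1,\mu\ell\}$. After $\lfloor\eta t^*/\ell\rfloor$ blocks, the expected number of free slots is $o(m)$, so $|H|\ge(1-\eta)m$ with probability $1-o(1)$. Over the next $\lfloor(1+4\eta)t^*/\ell\rfloor$ blocks, the log-likelihood ratios sum to at least

$$(1-o(1))(1-\eta)^2(1+4\eta)\,\kappa mt^*>b,$$

by (7).

Suppose now that $\mu t^*$ is bounded. Then $\mu\ell\to0$ and $\pi w\to0$, so $q\ge q_0$ for a deterministic $q_0=(1-o(1))\mu\ell$. Let $h_k$ be the team size after $k$ recruiting blocks. The number of recruits in block $k$ has conditional mean at least $q_0(m-h_{k-1})$.

Its conditional second moment is $O(m\pi\ell+(m\pi\ell)^2)$. Indeed, the number of members drawn is dominated by a Binomial$(m\ell,2\pi)$ variable. False recruits contribute at most $2m^2$ times the probability of an irregular block, which is negligible because $m\pi\ge1/b$ eventually.

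Let $E$ be the maximum absolute value of the martingale part of the total number of recruits over $O(t^*/\ell)$ blocks. Doob's inequality gives $E=o_P(m\pi t^*)$. If $\bar h_k$ denotes $h_k$ minus this martingale, then on regular blocks

$$\bar h_k\ge\bar h_{k-1}+q_0(m-E-\bar h_{k-1}).$$

Induction yields $h_k\ge m(1-e^{-q_0k})-2E$. We sum over $\lfloor(1+4\eta)t^*/\ell\rfloor$ blocks, using $\ell=o(t^*)$, $b\asymp m\pi t^{*2}$ and the convexity of $\Psi$:

$$\ell\sum_kh_{k-1}\ge\Psi((1+4\eta)t^*)-o_P(b)\ge(1+4\eta)\,b/\kappa-o_P(b).$$

Since $\mathcal I_j\ge(1-o(1))\kappa j$ uniformly for $j\ge a$, the log-likelihood ratios sum to at least $(1-\eta)(1+4\eta)b-o_P(b)$. This exceeds $b$ with probability tending to one, which completes the proof. ∎

## VI. CONSEQUENCES AND LIMITATIONS

The upper bounds hold for every relabeling of $\Sigma$, so they match the lower bounds.

*Corollary 6.1:*

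1. If $m$ is fixed and $p\le\gamma^{1/3}$, then $D^*$ is asymptotic to (1). In particular, $D^*\sim\log\gamma/\mathcal I_{m\wedge s}$ if and only if $\varepsilon\log\gamma\to\infty$.
2. Under (8), $D^*\sim t^*$. In this regime, $D^*\sim\log\gamma/\mathcal I_m$ if and only if $s\log\gamma/(pm)\to\infty$. If instead $s\log\gamma/(pm)\to0$, then

$$D^*\sim\sqrt{\frac{4\,p\log\gamma}{m\,s\,\theta(\sqrt\rho)\log\frac1{1-\rho}}}.$$

*Proof:* Part 1 combines Theorems 4.1 and 5.3. For part 2, combine Theorems 4.2 and 5.4, and note that $x=\mu t^*$ solves $x-1+e^{-x}=\mu b/(\kappa m)$. The left side is asymptotic to $x$ exactly when $x\to\infty$, and to $x^2/2$ as $x\to0$. ∎

For example, (8) holds when $m\asymp\log\gamma$, $s\asymp\log^2\gamma$ and $p\asymp\log^3\gamma$. The classical expression $\log\gamma/\mathcal I_m$ then stays bounded, whereas the optimal delay has order $\sqrt{\log\gamma}$.

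Our upper bounds cover every pre-change history, including those that leave the procedure committed to uncorrelated sources. The bound in [1] is derived from histories in which the statistic is nonpositive at the change-point, and the criterion in [2] conditions only on the past of the affected units. On the other hand, those procedures are nonrandomized, and their bounds have remainders independent of $\gamma$. Ours use randomization and are analyzed only to first order, and the sweep requires a potentially expensive clique packing.

For $m\ge3$, we have not treated patterns other than a single correlated group. For $m\to\infty$, we have not determined the optimal delay when $s=O(m)$ or when the last condition in (8) fails.
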